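\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\dpi}{\Delta\pi}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\title{The hysteresis criterion for compliance under fiscal feedback:\\ an elementary proof from one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
When enforcement is paid for by those who comply, a collapse of compliance can sustain itself. For a planar imitation model without spontaneous cheating, Meacci, Mu\~noz and Nu\~no showed that the sign of one coefficient $\sigma$ decides whether the cheater-free state loses stability subcritically or supercritically. We give a simpler proof, based on one identity: the per-capita growth rate of cheaters is a function of the wealth plus an exact time derivative. Substitution turns the model into a damped oscillator, which classifies the equilibria. Integration gives an exponential bound on the cheater fraction, which replaces the Dulac criterion and the Poincar\'e--Bendixson theorem. The proof covers arbitrary smooth payoff and detection functions, for policies near the threshold. In this generality two assertions need care. The cheating state found for $\sigma<0$ is Lyapunov stable, and asymptotically stable if the equilibria are isolated. Uniqueness of the attractor for $\sigma>0$ is local, and global if no cheating equilibrium exists at the threshold. Both conditions are automatic in the original model with fines and education, and examples show that neither can be omitted in general.
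\end{abstract}

\section{Introduction}

Tax audits, ticket inspections and civic education are financed by people who meet their obligations. The economic theory of deterrence describes how individuals react to a given level of enforcement~\cite{Becker1968,AllinghamSandmo1972}, and the population model of Nu\~no, Herrero and Primicerio~\cite{Nuno2010} lets that level depend on the revenue. Meacci, Mu\~noz and Nu\~no~\cite{MMN} (hereafter MMN) combined this fiscal feedback with imitation between payers and cheaters. They obtained a planar system for the cheater fraction and the common wealth, related to evolutionary games with an environmental variable~\cite{Tilman2020}.

Their main result~\cite[Theorem~1]{MMN} concerns a policy that crosses the stability threshold of the cheater-free state. A transcritical bifurcation takes place there, and an explicit coefficient $\sigma$ gives its direction. If $\sigma<0$, the stable cheater-free state coexists with a saddle and a stable cheating state, which produces hysteresis. If $\sigma>0$, the theorem asserts that there is no other attractor on the stable side, and that stable cheating states branch off on the unstable side.

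The substantial step is the passage from the equilibria to the dynamics in the plane. MMN make it in their Proposition~2. They control the trace of the Jacobian through the monotonicity of payoffs and detection. They then construct a Dulac function to exclude periodic orbits and saddle cycles, and apply the Poincar\'e--Bendixson theorem under a hyperbolicity assumption. We know of no other proof. The usual alternative for bifurcations of this type, a centre manifold reduction~\cite{DriesscheWatmough2002,CastilloSong2004}, gives neither the distant cheating state nor global attraction.

Here we observe that the lag of the wealth contributes only an exact time derivative to the growth rate of cheaters, and we derive the theorem from this fact. The techniques are classical. Rewriting a planar system as an oscillator is the idea of the transformations to Li\'enard form~\cite{KuangFreedman1988,Albarakati2000}. Integrating a per-capita rate that is the derivative of another variable goes back at least to Kermack and McKendrick~\cite{KermackMcKendrick1927}. From MMN we keep, and verify again, three observations on the reduced growth rate $h$: its slope at the threshold is $\sigma$, it is negative at zero compliance, and it is concave for their choice of payoffs.

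We prove three things, all for constant policies and without spontaneous cheating.
\begin{enumerate}
\item The wealth obeys an exact oscillator equation, with positive damping at every cheating equilibrium. If $h<0$ on $[0,1]$, cheating dies out exponentially from every initial state (Section~\ref{sec:reduction}).
\item Near the threshold, the sign of $\sigma$ gives the direction of the bifurcation for arbitrary smooth payoff and detection functions, and $\sigma<0$ forces a second Lyapunov stable equilibrium (Theorem~\ref{thm:criterion}).
\item For the fines and education of MMN, just on the stable side of the threshold, there are two asymptotically stable states if $\sigma<0$ and a globally attracting one if $\sigma>0$ (Corollary~\ref{cor:fiscal}).
\end{enumerate}

For arbitrary functions, uniqueness of the attractor is false if it is read globally (Remark~\ref{rem:global}). We prove it locally in all cases, and globally when there is no cheating equilibrium at the threshold.

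\section{Model}\label{sec:model}

\subsection{The equations of MMN}

Let $y$ be the fraction of cheaters, $w$ the normalized wealth and $\rho>0$ the rate at which it is spent. We use the variable $z=\rho w$, which equals the fraction of payers at any equilibrium. Without spontaneous cheating ($\tau_0=0$ in the notation of MMN), the model is
\begin{equation}\label{eq:model}
\dot y=y\bigl[(1-y)\,a(z)-\mu-d(z)\bigr],\qquad
\dot z=\rho\,(1-y-z),\qquad a:=\lambda\,\dpi .
\end{equation}
Here $\lambda>0$ is the imitation rate, $\mu>0$ the drop-out rate, $\dpi$ the payoff advantage of cheating and $d$ the detection rate. We assume only that $a$ and $d$ are smooth on $[0,\infty)$ and that $\mu+d>0$. Smooth functions given on $[0,1]$ with $d\ge0$ can always be extended in this way. The reduced growth rate is
\begin{equation}\label{eq:h}
h(c):=c\,a(c)-\mu-d(c),\qquad\text{so that}\quad h(0)<0 .
\end{equation}

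The state space $S=\{0\le y\le1,\ z\ge0\}$ is forward invariant. In it $\dot z\le\rho(1-z)$, whence
\begin{equation}\label{eq:zbound}
z(t)\le1+\bigl(z(0)-1\bigr)e^{-\rho t}.
\end{equation}
We write $P(c)$ for the point $(y,z)=(1-c,c)$. The cheater-free state is $P(1)$, and a \emph{cheating equilibrium} is an equilibrium $P(c)$ with $0<c<1$. To follow a branch through $P(1)$ we also allow $c>1$. \emph{Stable} means Lyapunov stable. A \emph{sink} is an equilibrium whose eigenvalues have negative real parts, and is therefore asymptotically stable.

\subsection{Fines and education}

In the main example of MMN, which we call the \emph{fiscal model}, a share $\vphi$ of the wealth is spent against cheating and a share $\theta>0$ on other purposes, so that $\rho=\theta+\vphi$. A fraction $s$ of the former goes to education, with efficiency $\eta$, and the rest to police, with efficiency $k$. With a fine $F\ge0$,
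\begin{equation}\label{eq:fiscal}
\dpi(z)=\frac1{1+Ez}-FDz,\qquad d(z)=Dz,\qquad
D=\frac{k(1-s)\vphi}{\theta+\vphi}\ge0,\quad E=\frac{\eta s\vphi}{\theta+\vphi}\ge0 .
\end{equation}
In this case $h(c)=\lambda c/(1+Ec)-\lambda FDc^2-Dc-\mu$ is a sum of concave functions.

\section{Reduction and exponential decay}\label{sec:reduction}

The second equation of (\ref{eq:model}) says that $1-y=z+\dot z/\rho$. Inserting this in the bracket of the first gives the identity on which the proof rests:
\begin{equation}\label{eq:key}
\dot y=y\Bigl[h(z)+\frac{a(z)\,\dot z}{\rho}\Bigr].
\end{equation}
We use it once by substitution and once by integration.

\begin{prop}\label{prop:osc}
In the affine coordinates $(z,\dot z)$, system (\ref{eq:model}) is
\begin{equation}\label{eq:osc}
\ddot z+\gamma\,\dot z+U'(z)=0,\qquad
\gamma:=\rho+y\,a(z)-h(z),\qquad U'(z):=\rho\,(1-z)\,h(z).
\end{equation}
Its equilibria are the points $P(c)$ with $U'(c)=0$. One at which $\gamma>0$ is a sink if $U''(c)>0$ and a saddle if $U''(c)<0$. At every cheating equilibrium, $\gamma>\rho$.
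\end{prop}

\begin{pf}
By (\ref{eq:key}), $\ddot z=-\rho\dot z-\rho\dot y=-(\rho+ya)\dot z-\rho yh$. Putting $\rho y=\rho(1-z)-\dot z$ in the last term gives (\ref{eq:osc}). The eigenvalues at $P(c)$ solve $\nu^2+\gamma\nu+U''(c)=0$, which gives the classification. At a cheating equilibrium $h(c)=0$, so $a(c)=(\mu+d(c))/c>0$ and $\gamma>\rho$.
\end{pf}

\begin{prop}\label{prop:decay}
Suppose that $h\le-\kappa<0$ on $[b,1]$, where $0\le b<1$. Given $R\ge1$, let $M$ bound $|a|$ and $|h'|$ on $[0,R]$, and put $K=e^{2MR/\rho}$. Consider a solution in $S$ with $z(0)\le R$. If $b>0$, assume also that $z(0)>b$ and $Ky(0)<1-b$. Then
\begin{equation}\label{eq:decay}
y(t)\le K\,y(0)\,e^{-\kappa t}\qquad\text{for all }t\ge0,
\end{equation}
and the solution tends to $P(1)$. In particular, $P(1)$ attracts all of $S$ if $h<0$ on $[0,1]$.
\end{prop}

\begin{pf}
Integrating (\ref{eq:key}),
\[
y(t)=y(0)\exp\Bigl(\frac1\rho\int_{z(0)}^{z(t)}a(u)\,du+\int_0^t h(z(\tau))\,d\tau\Bigr).
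\]
By (\ref{eq:zbound}), $z$ stays in $[0,R]$, so the first term of the exponent is at most $MR/\rho$. Also by (\ref{eq:zbound}), $h(z(\tau))\le-\kappa+MRe^{-\rho\tau}$ whenever $z(\tau)\ge b$. Hence (\ref{eq:decay}) holds for as long as $z\ge b$. If $b=0$, this is for all time. If $b>0$, at a first time with $z=b$ we would have $\dot z\ge\rho(1-b-Ky(0))>0$, which is impossible. Thus $y\to0$, and the linear equation for $z$ gives $z\to1$.
\end{pf}

These two propositions suffice for the fiscal model. For general functions a minimum of $U$ may have $U''=0$, a case that linearization does not decide and that MMN do not treat. It is covered by the energy argument of Lagrange and Dirichlet.

\begin{lem}\label{lem:min}
If $c\in(0,1)$ is a local minimum of $U$, then $P(c)$ is stable. It is asymptotically stable if $c$ is an isolated zero of $h$.
\end{lem}

\begin{pf}
Normalize $U(c)=0$, and take any $\delta>0$ so small that $U\ge0$ and $\gamma\ge\rho$ on the box $|z-c|\le\delta$, $|\dot z|\le\delta$. There the energy $V=\dot z^2/2+U(z)$ satisfies $\dot V=-\gamma\dot z^2\le0$. A solution starting close enough to $P(c)$ therefore has arbitrarily small energy and speed while in the box. To leave, it must cross one of the two intervals $\delta/2\le|z-c|\le\delta$. If $U>0$ somewhere on that interval, it lacks the energy. If $U\equiv0$ on it, then $\ddot z=-\gamma\dot z$ there, and the distance travelled is at most the entry speed divided by $\rho$. So the solution stays in the box.

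By LaSalle's invariance principle~\cite{LaSalle1960}, a solution confined to a compact set on which $\dot V\le0$ approaches the largest invariant subset on which $\dot V=0$. Here that subset consists of equilibria. If $c$ is an isolated zero and $\delta$ is small, it is $\{P(c)\}$.
\end{pf}

\section{When is the loss of compliance abrupt?}\label{sec:criterion}

Let the data of (\ref{eq:model}) depend smoothly on a policy parameter, and let $h(1)$ cross zero with nonzero derivative. Near this threshold we may take $\eps:=h(1)$ itself as the parameter. We write $h_0$ for $h$ at $\eps=0$ and define, also at $\eps=0$,
\begin{equation}\label{eq:sigma}
\sigma:=\mu+\lambda\,\dpi'(1)-\bigl(d'(1)-d(1)\bigr).
\end{equation}

\begin{thm}[the criterion of MMN]\label{thm:criterion}
For system (\ref{eq:model}) and all sufficiently small $|\eps|$, the following hold.
\begin{enumerate}
\item[(i)] \emph{Transcritical bifurcation.} The state $P(1)$ is a sink for $\eps<0$ and a saddle for $\eps>0$, and exactly one other curve of equilibria crosses it, transversally, at $\eps=0$. If $\sigma\ne0$, this curve is $P(c_\eps)$ with $c_\eps=1-\eps/\sigma+O(\eps^2)$, a saddle for $\eps<0$ and a sink for $\eps>0$.
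\item[(ii)] \emph{Subcritical case, $\sigma<0$.} For $\eps<0$ the saddle has $c_\eps<1$, and there is a stable cheating equilibrium $P(c_-)$ with $c_-<c_\eps$. It is asymptotically stable if the zeros of $h$ are isolated, and a sink if $h$ is concave.
\item[(iii)] \emph{Supercritical case, $\sigma>0$.} For $\eps>0$ the sink has $c_\eps<1$. For $\eps<0$, the state $P(1)$ attracts a neighbourhood in $S$ that does not depend on $\eps$. It attracts all of $S$ if $h_0<0$ on $[0,1)$, which is automatic if $h$ is concave.
\end{enumerate}
\end{thm}

\begin{pf}
(i) At the threshold $a(1)=\mu+d(1)$, so $h_0'(1)=a(1)+a'(1)-d'(1)=\sigma$. Since $\partial_\eps h=1$ at $c=1$, the implicit function theorem shows that the zeros of $h$ near $(c,\eps)=(1,0)$ form a smooth graph $\eps=\sigma(1-c)+O((1-c)^2)$. This graph crosses the line $c=1$ transversally, and for $\sigma\ne0$ it can be inverted to give $c_\eps$. Near the crossing $\gamma$ is close to $\rho$, and
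\[
U''(1)=-\rho\eps,\qquad U''(c_\eps)=\rho\,(1-c_\eps)\,h'(c_\eps)=\rho\eps+O(\eps^2).
\]
Proposition~\ref{prop:osc} gives (i). Moreover, $c_\eps<1$ exactly when $\eps$ has the sign of $\sigma$.

(ii) We have $U'(0)=\rho h(0)<0$, and $c_\eps$ is a strict local maximum of $U$. The minimum of $U$ on $[0,c_\eps]$ is therefore attained at an interior point $c_-$, to which Lemma~\ref{lem:min} applies. If $h$ is concave, then $h'(c_-)>0$, because $h(c_-)=0$ and $h>0$ just to the left of $c_\eps$. In that case $P(c_-)$ is a sink by Proposition~\ref{prop:osc}.

(iii) Since $h_0(1)=0<h_0'(1)$, there is $b\in[0,1)$ with $h_0<0$ on $[b,1)$. Take $b=0$ if possible, as it is in the concave case, where $h_0(c)\le\sigma(c-1)$. For small $\eps<0$ we have $h<0$ on $[b,1]$: near $c=1$ because $\partial_\eps h>0$ there, and elsewhere by compactness. If $b=0$, Proposition~\ref{prop:decay} gives global attraction. In any case its constant $K$ for $R=2$ has a bound $K_0$ independent of $\eps$, so $P(1)$ attracts the set $\{0\le y<(1-b)/K_0,\ b<z<2\}$.
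\end{pf}

In the fiscal model $h$ is concave, so the strongest form of each conclusion holds.

\begin{cor}[fines and education]\label{cor:fiscal}
For (\ref{eq:fiscal}), $\sigma=\mu-\lambda\bigl(FD+E/(1+E)^2\bigr)$ at the threshold. For small $\eps<0$ there are two sinks if $\sigma<0$, whereas $P(1)$ attracts all of $S$ if $\sigma>0$. When the parameter is $\vphi$ or $F$, the latter conclusion holds on the whole side $h(1)<0$.
\end{cor}

\begin{pf}
Substitute (\ref{eq:fiscal}) in (\ref{eq:sigma}) and apply Theorem~\ref{thm:criterion}. For each $c$, the value $h(c)$ is nonincreasing in $\vphi$ and in $F$. If $\sigma>0$, then on the side $h(1)<0$ we have $h\le h_0<0$ on $[0,1)$, and Proposition~\ref{prop:decay} applies.
\end{pf}

The next three examples are not part of the proof. They show that the qualifications in Theorem~\ref{thm:criterion}, which the statement in~\cite{MMN} does not spell out, cannot be omitted.

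\begin{rem}[global uniqueness]\label{rem:global}\upshape
Let $d=0$ and $a(c)=\mu+\frac92\mu(1-c)^2+\eps$, so that $\dpi$ decreases on $[0,1]$. Then
\[
h(c)=\eps c-\tfrac{\mu}{2}(1-c)(3c-1)(3c-2),\qquad \sigma=\mu>0 .
\]
However, $h_0(1/3)=0$ and $h_0'(1/3)=\mu>0$. This simple zero persists for small $\eps<0$ and gives a second sink. For general functions, therefore, $\sigma>0$ does not make $P(1)$ the only attractor in $S$.
\end{rem}

\begin{rem}[asymptotic stability]\label{rem:flat}\upshape
Every smooth $h$ with $h(0)=-\mu$ arises from $d=0$ and $a(c)=(h(c)+\mu)/c$. Choose $h_0$ negative on $[0,\frac13)$, zero on $[\frac13,\frac23]$ and positive on $(\frac23,1)$, with $h_0(1)=0>h_0'(1)$. Let the parameter change $h$ only for $c>\frac34$. For small $\eps<0$ the cheating equilibria are one saddle and a segment of rest points, and none is asymptotically stable.
\end{rem}

\begin{rem}[distance from the threshold]\label{rem:far}\upshape
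In the fiscal model take $\lambda=0.1$, $\mu=0.01$, $k=1$, $\eta=50$, $F=0$ and $\vphi/\rho=37/450$, and vary $s$. Then $E=37s/9$ and
\[
h(1)=\frac{(9E-1)(2E-7)}{900\,(1+E)} ,
\]
which is negative for $1/9<E<7/2$. We have $\sigma>0$ at the left end of this interval and $\sigma<0$ at the right end. The stable side of a supercritical threshold can thus contain bistable policies far from that threshold.
\end{rem}

\section{Discussion}\label{sec:discussion}

Identity (\ref{eq:key}) explains why a function computed at equilibrium governs the whole motion. Replacing the true growth rate of cheaters by $h(z)$ causes an error whose time integral depends only on the initial and final wealth. This error stays bounded along a solution, however slowly the wealth adjusts, so it cannot offset a growth rate that stays below a negative constant.

\paragraph{Comparison with the original proof.} The computation of the bifurcating branch is essentially that of MMN. The simplification lies in the dynamics. A single integration replaces the Dulac function, the exclusion of periodic orbits and saddle cycles, and the Poincar\'e--Bendixson theorem, and it also supplies a rate of convergence. The damping is positive by the equilibrium equation alone, so monotonicity is not needed. For the fiscal model, the only tools beyond calculus are the implicit function theorem and stability by linearization.

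\paragraph{Limitations.} The identity uses the linear wealth balance, the absence of spontaneous cheating, and the fact that payoffs depend on the population only through the wealth. Related games with direct frequency dependence can have limit cycles~\cite{Tilman2020,GongCao2021}. The Dulac argument of MMN also covers spontaneous cheating and describes all trajectories in the bistable regime. Those results are not part of the criterion, and we do not reprove them.

\section{Conclusions}\label{sec:conclusions}

Without spontaneous cheating, the common wealth moves like a particle in a potential, with positive damping near the cheating equilibria. Just on the stable side of the threshold, $\sigma<0$ places a barrier next to full compliance, and $h(0)<0$ forces a well behind it. If instead $\sigma>0$, integrating the growth rate shows that cheating dies out: near full compliance for arbitrary smooth functions, and from every initial state in the model with fines and education.

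\begin{thebibliography}{99}
\bibitem{Becker1968} G.~S. Becker, Crime and punishment: an economic approach, J. Polit. Econ. 76 (1968) 169--217.

\bibitem{AllinghamSandmo1972} M.~G. Allingham, A. Sandmo, Income tax evasion: a theoretical analysis, J. Public Econ. 1 (1972) 323--338.

\bibitem{Nuno2010} J.~C. Nu\~no, M.~A. Herrero, M. Primicerio, Fighting cheaters: how and how much to invest, Eur. J. Appl. Math. 21 (2010) 459--478.

\bibitem{MMN} L. Meacci, F.~J. Mu\~noz, J.~C. Nu\~no, Analytical modelling of compliance dynamics under fiscal feedback: tipping thresholds, intervention costs and hysteresis, arXiv:2611.29688 (2026).

\bibitem{Tilman2020} A.~R. Tilman, J.~B. Plotkin, E. Ak\c{c}ay, Evolutionary games with environmental feedbacks, Nat. Commun. 11 (2020) 915.

\bibitem{DriesscheWatmough2002} P. van den Driessche, J. Watmough, Reproduction numbers and sub-threshold endemic equilibria for compartmental models of disease transmission, Math. Biosci. 180 (2002) 29--48.

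\bibitem{CastilloSong2004} C. Castillo-Chavez, B. Song, Dynamical models of tuberculosis and their applications, Math. Biosci. Eng. 1 (2004) 361--404.

\bibitem{KuangFreedman1988} Y. Kuang, H.~I. Freedman, Uniqueness of limit cycles in Gause-type models of predator-prey systems, Math. Biosci. 88 (1988) 67--84.

\bibitem{Albarakati2000} W.~A. Albarakati, N.~G. Lloyd, J.~M. Pearson, Transformation to Li\'enard form, Electron. J. Differential Equations 2000 (2000), No.~76, 1--11.

\bibitem{KermackMcKendrick1927} W.~O. Kermack, A.~G. McKendrick, A contribution to the mathematical theory of epidemics, Proc. R. Soc. Lond. A 115 (1927) 700--721.

\bibitem{LaSalle1960} J.~P. LaSalle, Some extensions of Liapunov's second method, IRE Trans. Circuit Theory 7 (1960) 520--527.

\bibitem{GongCao2021} L. Gong, M. Cao, Different environment feedback in fast-slow eco-evolutionary dynamics, arXiv:2105.04659 (2021).
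\end{thebibliography}
\end{document}
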